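# Inverse sensitivity analysis for a system of parametric mixed quasi-variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution set of the system of parametric mixed quasi-variational inclusions of Ding and Yao depends Lipschitz continuously on the data. We ask the converse question: which changes of the solution set can be produced by comparably small changes of the data? We first prove a sharp converse to Lim's lemma. If $T$ is a compact-valued $\theta$-contraction on a Hilbert space, then every nonempty compact set at Hausdorff distance $\delta$ from its fixed point set is exactly the fixed point set of a compact-valued $\theta$-contraction at uniform distance at most $(1+\theta)\delta$ from $T$. Lipschitz families of sets can be realized with the constant $3(1+\theta)$. For the system itself, under the usual contraction hypotheses, the set of selections occurring at the solutions can be prescribed at a linear rate, with an arbitrarily small increase of a Lipschitz constant, provided that only one datum is set-valued or that the perturbed data may be coupled. In contrast, the set of solution pairs cannot be prescribed. It satisfies an exchange inequality, and the sets that occur form a meagre family.

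*Mathematics Subject Classification.* Primary 47H04, 47H09, 47J22; Secondary 49K40.

*Key words and phrases.* System of parametric mixed quasi-variational inclusions, set-valued contraction, Lim's lemma, inverse sensitivity analysis, backward error, Hilbert space.

## 1. Introduction

Sensitivity analysis estimates how far the solutions of a problem move when its data are changed. Dafermos [4] obtained such estimates for variational inequalities by the projection technique, and Adly [1] obtained them for variational inclusions by means of resolvent operators. When the data are set-valued, the solutions are no longer unique and one has to follow a whole set. Ding and Luo [6] and Ding [5] did this by writing the solution set as the fixed point set of a set-valued contraction. Agarwal, Huang and Tan [2] treated a system of two inclusions with single-valued data. Ding and Yao [7] treated a system with nine compact-valued data, and showed that its solution set is nonempty, closed and Lipschitz continuous in the parameter.

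The set-valued results rest on the fixed point theory of Nadler [15] and on a lemma of Lim [12]: two $\theta$-contractions at uniform distance $\delta$ have fixed point sets at Hausdorff distance at most $\delta/(1-\theta)$. Related stability theorems are due to Markin [13], Dontchev and Hager [8], and Alleche and Nachi [3]. All of them pass from the data to the solutions.

In this paper we pass in the other direction. Given a compact set close to the solution set, for instance a finite numerical approximation, we ask whether it is the *exact* solution set of a nearby problem of the same kind. This is the question of backward error in the sense of Wilkinson [18], posed for a whole set of solutions. For a single-valued contraction and a single point, a translation answers it. In the set-valued case all solutions must be moved, split or merged at once, and no others may be created. The mapping need not have continuous selections that could be translated separately, and a cut-off may increase its Lipschitz constant. We know of no earlier result on this question. The known converses to Nadler's theorem (see [17] and its references) keep the mapping and change the metric.

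We prove that Lim's lemma can be reversed in Hilbert space, with the same contraction constant and with the optimal factor $1+\theta$ (Theorem 3.1), and we give a parametric version (Theorem 3.2). We then perturb the data of the system of [7] themselves, allowing a slightly larger Lipschitz constant (Theorem 3.3). Finally, we show that the form of that system imposes a restriction which a single fixed point inclusion does not have: its solutions can approximately exchange their components (Theorem 3.4).

The main tool is a linear change of variables on graphs, in the spirit of Minty [14]. The descent argument that justifies it adapts the pursuit strategy of Dorothy, Maity, Shishika and Von Moll [9].

## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space and let $\Omega\subset H$ be nonempty and open. For a Banach space $Y$, let $\mathcal K(Y)$ be the family of its nonempty compact subsets, with the Hausdorff metric $\tilde H$. For mappings $T,T'$ with a common domain and values in $\mathcal K(Y)$, put
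$$\Delta(T,T')=\sup_x\tilde H(T(x),T'(x)).$$
We write $T_\lambda=T(\cdot,\lambda)$, and "Lipschitz in $\lambda$" always means uniformly in the other variables. For $\theta\in(0,1)$, let $\mathcal C_\theta$ be the class of $\theta$-Lipschitz mappings $H\to\mathcal K(H)$.

Let $A,B,C,D,E,F,G,Q,S:H\times\Omega\to\mathcal K(H)$, $m:H\times\Omega\to H$, $N_1:H^4\times\Omega\to H$ and $N_2:H^2\times\Omega\to H$. Let $M_1(\cdot,z,\lambda)$ and $M_2(\cdot,z,\lambda)$ be maximal monotone for each $(z,\lambda)\in H\times\Omega$, and write $J^M_\rho=(I+\rho M)^{-1}$. Fix $w_1,w_2\in H$ and $\mu,\rho>0$. The system of parametric mixed quasi-variational inclusions (SPMQVI) of [7] is
$$\begin{cases}w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\ w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda).\end{cases}\tag{2.1}$$
Here $a,b,f,g,q,s$ belong to the values of $A,B,F,G,Q,S$ at $(x,\lambda)$, and $c,d,e$ belong to the values of $C,D,E$ at $(y,\lambda)$. Let $\mathrm{Sol}(\lambda)$ be the set of pairs $(x,y)$ for which such selections exist.

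We use the following hypotheses from [7], in which all constants are positive.

**(H1)** Each of the nine set-valued data $Z$ is $\ell_Z$-Lipschitz in its first argument, and $m$ is $\ell_m$-Lipschitz. The mapping $N_1$ is $\ell_i$-Lipschitz in its $i$th argument ($i\le4$), and $N_2$ is $k_i$-Lipschitz in its $i$th argument ($i\le 2$). For all selections at $x$ and $\bar x$,
$$\begin{aligned}\langle g-\bar g,x-\bar x\rangle&\ge\alpha_G\|x-\bar x\|^2,\\ \langle N_1(a,b,c,d,\lambda)-N_1(\bar a,\bar b,c,d,\lambda),x-\bar x\rangle&\ge\alpha_{A,B}\|x-\bar x\|^2,\\ \langle N_2(f,q,\lambda)-N_2(\bar f,q,\lambda),x-\bar x\rangle&\ge\alpha_F\|x-\bar x\|^2,\end{aligned}$$
where $c,d,q\in H$ are arbitrary. The resolvent $J_\rho^{M_1(\cdot,e,\lambda)}(u)$ is $\sigma$-Lipschitz in $e$, and $J_\mu^{M_2(\cdot,s,\lambda)}(u)$ is $\eta$-Lipschitz in $s$. Finally, with
$$\kappa_1=2\Big(\ell_m+\sqrt{1-2\alpha_G+\ell_G^2}\Big)+\sqrt{1-2\rho\alpha_{A,B}+\rho^2(\ell_1\ell_A+\ell_2\ell_B)^2},$$
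$$\kappa_2=\sqrt{1-2\mu\alpha_F+\mu^2k_1^2\ell_F^2},\qquad (b_C,b_D,b_E,b_Q,b_S)=(\rho\ell_3,\rho\ell_4,\sigma,\mu k_2,\eta),$$
we have
$$\Theta:=\kappa_1+b_C\ell_C+b_D\ell_D+b_E\ell_E<1,\qquad \Theta_2:=\kappa_2+b_Q\ell_Q+b_S\ell_S<1.\tag{2.2}$$

**(H2)** The nine set-valued data, $m$, $N_1$, $N_2$ and the two resolvents are Lipschitz in $\lambda$.

Condition (3.3) of [7] serves only to secure (2.2), so we assume (2.2) directly. For $t=(c,d,e,q,s)\in H^5$, put
$$\begin{aligned}\Phi_1(x,t,\lambda)&=x-g+m(x,\lambda)+J_\rho^{M_1(\cdot,e,\lambda)}\big[g-m(x,\lambda)+\rho(w_1-N_1(a,b,c,d,\lambda))\big],\\ \Phi_2(x,t,\lambda)&=J_\mu^{M_2(\cdot,s,\lambda)}\big[x+w_2-\mu N_2(f,q,\lambda)\big].\end{aligned}$$

**Lemma 2.1.** *Under (H1), $\Phi_1$ and $\Phi_2$ do not depend on the selections $a,b,f,g$ at $(x,\lambda)$, and (2.1) is equivalent to $x=\Phi_1(x,t,\lambda)$, $y=\Phi_2(x,t,\lambda)$. Moreover,*
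$$\begin{aligned}\|\Phi_1(x,t,\lambda)-\Phi_1(\bar x,\bar t,\lambda)\|&\le\kappa_1\|x-\bar x\|+b_C\|c-\bar c\|+b_D\|d-\bar d\|+b_E\|e-\bar e\|,\\ \|\Phi_2(x,t,\lambda)-\Phi_2(\bar x,\bar t,\lambda)\|&\le\kappa_2\|x-\bar x\|+b_Q\|q-\bar q\|+b_S\|s-\bar s\|.\end{aligned}\tag{2.3}$$
*If (H2) also holds, both mappings are Lipschitz in $\lambda$.*

*Proof.* A Lipschitz monotone mapping $\Psi:H\to\mathcal K(H)$ is single-valued (compare [11]). Indeed, let $u,v\in\Psi(x)$ and choose $v_\tau\in\Psi(x+\tau(u-v))$ with $v_\tau\to v$ as $\tau\downarrow0$. Then $\langle v_\tau-u,u-v\rangle\ge0$, whence $u=v$. Apply this to $G$, to $x\mapsto N_1(A(x,\lambda),B(x,\lambda),c,d,\lambda)$ and to $x\mapsto N_2(F(x,\lambda),q,\lambda)$.

The equivalence is the definition of the resolvent. The estimates (2.3) are those in [7, (3.8)–(3.12), (3.15)–(3.17)]. The last assertion follows from (H2) and the nonexpansiveness of resolvents. □

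For fixed $\lambda$, it follows that $\mathrm{Sol}(\lambda)=\{(x,y):x\in V(y),\ y\in R(x)\}$, where
$$\begin{aligned}V(y)&=\{x:x=\Phi_1(x,t,\lambda)\text{ for some }c\in C(y,\lambda),\ d\in D(y,\lambda),\ e\in E(y,\lambda)\},\\ R(x)&=\{\Phi_2(x,t,\lambda):q\in Q(x,\lambda),\ s\in S(x,\lambda)\}.\end{aligned}$$
By (2.3) and Banach's theorem, $V$ and $R$ have nonempty compact values, with Lipschitz constants $(\Theta-\kappa_1)/(1-\kappa_1)\le\Theta$ and $\Theta_2$. The first components of the solutions are the fixed points of the $\Theta$-contraction studied in [7], namely
$$T_\lambda(x)=\{\Phi_1(x,t,\lambda):y\in R(x),\ c\in C(y,\lambda),\ d\in D(y,\lambda),\ e\in E(y,\lambda)\}.\tag{2.4}$$

**Lemma 2.2** ([8], [12], [15], [16]). *Let $Y$ be a Banach space, $0\le\theta<1$, and $T,T':Y\to\mathcal K(Y)$.*

(i) *If $T$ is $\theta$-Lipschitz on the closed ball with centre $t_0$ and radius $r$, and $\operatorname{dist}(t_0,T(t_0))\le(1-\theta)r$, then $T$ has a fixed point $t$ with $\|t-t_0\|\le\operatorname{dist}(t_0,T(t_0))/(1-\theta)$.*

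(ii) *If $T$ and $T'$ are $\theta$-Lipschitz on $Y$, then their fixed point sets are nonempty and compact, and $\tilde H(\operatorname{Fix}T,\operatorname{Fix}T')\le\Delta(T,T')/(1-\theta)$.*

*Proof.* Choosing for $t_{n+1}$ a point of $T(t_n)$ nearest to $t_n$ gives (i), and hence all of (ii) except compactness. Every $z\in\operatorname{Fix}T$ satisfies $\operatorname{dist}(z,T(x))\le\theta\|z-x\|$ for all $x$. So the closed set $\operatorname{Fix}T$ is bounded. Also, if finitely many balls of radius $r$ cover it, then so do finitely many balls of any radius greater than $\theta r$. Hence it is totally bounded. □

We shall use Ekeland's principle [10] in the following form. If $\varphi\ge0$ is continuous on a complete metric space $(Z,d_Z)$, $z_0\in Z$ and $\alpha>0$, then some $z\in Z$ satisfies
$$\varphi(z)+\alpha\, d_Z(z,z_0)\le\varphi(z_0),\qquad \varphi(z')>\varphi(z)-\alpha\, d_Z(z',z)\quad\text{for all }z'\ne z.$$

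**Lemma 2.3.** *Let $P:H\to\mathcal K(H)$ be nonexpansive and $|\beta|<1$. Then*
$$P^\beta(p)=\{v+\beta u:\ v\in P(u),\ u+\beta v=p\}$$
*defines a nonexpansive mapping $H\to\mathcal K(H)$.*

*Proof.* We have $P^\beta(p)=\beta p+(1-\beta^2)\operatorname{Fix}\big(v\mapsto P(p-\beta v)\big)$, which is nonempty and compact by Lemma 2.2.

Let $v_0\in P(u_0)$, $p_0=u_0+\beta v_0$, $z_0=v_0+\beta u_0$ and $p_1\in H$. We must show that $\operatorname{dist}(z_0,P^\beta(p_1))\le\|p_0-p_1\|$. Fix $\xi\in(0,1)$ and $\varepsilon>0$, and put
$$\varphi(u,v)=\|u+\beta v-p_1\|+\xi\sqrt{\|v+\beta u-z_0\|^2+\varepsilon^2},\qquad\gamma=\tfrac14(1-\beta^2)(1-\xi^2).$$
The graph of $P$ is complete in the metric $\|u-u'\|+\|v-v'\|$. Let $(u,v)$ be the point of this graph given by Ekeland's principle with $\alpha=\gamma/4$ and starting point $(u_0,v_0)$.

Suppose that $u+\beta v\ne p_1$. Then $\varphi$ is Fréchet differentiable at $(u,v)$, and its partial gradients have the form $n+\beta n'$ and $\beta n+n'$, where $\|n\|=1$ and $\|n'\|\le\xi$. Now
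$$\|n+\beta n'\|^2-\|\beta n+n'\|^2=(1-\beta^2)(1-\|n'\|^2)\ge4\gamma .$$
The sum of the two norms is at most $4$, so their difference is at least $\gamma$. For $\tau>0$, put $u'=u-\tau(n+\beta n')/\|n+\beta n'\|$ and choose $v'\in P(u')$ with $\|v'-v\|\le\tau$. Then
$$\varphi(u',v')\le\varphi(u,v)-\gamma\tau+o(\tau).$$
Ekeland's inequality gives $\varphi(u',v')>\varphi(u,v)-\gamma\tau/2$, a contradiction for small $\tau$.

Thus $z=v+\beta u$ belongs to $P^\beta(p_1)$, and
$$\xi\|z-z_0\|\le\varphi(u,v)\le\varphi(u_0,v_0)=\|p_0-p_1\|+\xi\varepsilon.$$
Let $\varepsilon\to0$ and $\xi\to1$. □

**Lemma 2.4.** *Let $0<\theta<1$. The formula*
$$\operatorname{graph}T=\{(v+u/\theta,\ v+\theta u):v\in P(u)\}\tag{2.5}$$
*is a bijection between the nonexpansive mappings $P:H\to\mathcal K(H)$ and the mappings $T\in\mathcal C_\theta$. It has the following properties.*

(i) $\operatorname{Fix}T=P(0)$.

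(ii) *If $P'$ corresponds to $T'$, then $(1-\theta)\Delta(P,P')\le\Delta(T,T')\le(1+\theta)\Delta(P,P')$.*

(iii) *If $t\in T(x)$, then some $z\in\operatorname{Fix}T$ satisfies $\|z-t\|\le\theta\|z-x\|$.*

*Proof.* Formula (2.5) says that $T(x)=P^\theta(\theta x)$, so $T\in\mathcal C_\theta$ by Lemma 2.3. The inverse of the linear map $(u,v)\mapsto(x,t)$ in (2.5) is
$$u=\frac{\theta(x-t)}{1-\theta^2},\qquad v=\frac{t-\theta^2x}{1-\theta^2}.\tag{2.6}$$
Given $T\in\mathcal C_\theta$, the mapping $N(p)=T(p/\theta)$ is nonexpansive, and (2.6) gives $P(u)=N^{-\theta}((1-\theta^2)u)/(1-\theta^2)$. This is nonexpansive and compact-valued by Lemma 2.3. Since $x=t$ exactly when $u=0$, (i) follows.

For (ii), let $v\in P(u)$ and choose $v'\in P'(u)$ with $\|v'-v\|\le\Delta(P,P')$. Replacing $v$ by $v'$ shifts both $x$ and $t$ by $v'-v$. Hence $\operatorname{dist}(t,T'(x))\le(1+\theta)\|v'-v\|$. Conversely, replacing $t\in T(x)$ by a nearest $t'\in T'(x)$ in (2.6) gives
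$$\operatorname{dist}(v,P'(u))\le\frac{1+\theta}{1-\theta^2}\|t'-t\|\le\frac{\Delta(T,T')}{1-\theta}.$$
By symmetry, (ii) holds.

For (iii), take $(u,v)$ from (2.6) and $z\in P(0)$ with $\|z-v\|\le\|u\|$. Then
$$\theta^2\|z-x\|^2-\|z-t\|^2=(1-\theta^2)\big(\|u\|^2-\|z-v\|^2\big)\ge0.\qquad\square$$

*Remark* 2.1. The set of all $z$ satisfying the inequality in (iii) is the Apollonius ball of a pursuer at $x$ and an evader at $t$ whose speed ratio is $\theta$. Thus (iii) is a fixed point counterpart of the capture theorem in [9]. We shall need the bijection in both directions, because we modify $P$ and then transform back.

The parametric results also require paths in $\mathcal K(Y)$ that depend Lipschitz continuously on their endpoints. Let $\pi_\tau$ be the radial retraction of $Y$ onto the closed ball of radius $\tau\ge0$ about $0$. It is $1$-Lipschitz in $\tau$ and $2$-Lipschitz on $Y$. In a Hilbert space, $I-\pi_\tau$ is nonexpansive.

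**Lemma 2.5.** *For $K,\Sigma\in\mathcal K(Y)$, $\delta\ge\tilde H(K,\Sigma)$ and $\tau\ge0$, one can define $\Gamma(K,\Sigma,\delta;\tau)\in\mathcal K(Y)$ so that it equals $K$ for $\tau=0$ and $\Sigma$ for $\tau\ge3\delta$, is $1$-Lipschitz in $\tau$, is $3$-Lipschitz in $\delta$, and is $5$-Lipschitz in $(K,\Sigma)$ for the maximum metric.*

*Proof.* Put
$$K_\tau=\{z+\pi_\tau(z'-z):z\in K,\ z'\in\Sigma\},\qquad\Sigma_\tau=\{z'+\pi_\tau(z-z'):z\in K,\ z'\in\Sigma\}.$$
These compact sets are $1$-Lipschitz in $\tau$ and $5$-Lipschitz in $(K,\Sigma)$. Moreover, $K_0=K\subset\Sigma_\delta$ and $\Sigma_0=\Sigma\subset K_\delta$. Define
$$\Gamma=\begin{cases}K_\tau,&0\le\tau\le\delta,\\ K_{2\delta-\tau}\cup\Sigma_{\tau-\delta},&\delta\le\tau\le2\delta,\\ \Sigma_{3\delta-\tau},&2\delta\le\tau\le3\delta,\\ \Sigma,&\tau\ge3\delta.\end{cases}$$
By the two inclusions, the formulas agree at the junctions. Each of them has the stated Lipschitz constants. □

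## 3. Realization and inverse sensitivity analysis

**Theorem 3.1.** *Let $0<\theta<1$, $T\in\mathcal C_\theta$, $K\in\mathcal K(H)$ and $\delta=\tilde H(K,\operatorname{Fix}T)$. Then there is $T'\in\mathcal C_\theta$ such that*
$$\operatorname{Fix}T'=K\qquad\text{and}\qquad\Delta(T,T')\le(1+\theta)\delta .$$
*Consequently,*
$$(1-\theta)\delta\le\inf\{\Delta(T,T'):T'\in\mathcal C_\theta,\ \operatorname{Fix}T'=K\}\le(1+\theta)\delta,\tag{3.1}$$
*and both constants are optimal for every $\theta$ and every $H$.*

*Proof.* We may assume that $\delta>0$. Let $P$ correspond to $T$ by Lemma 2.4, and put $\Sigma=P(0)=\operatorname{Fix}T$. For $0\le\tau\le\delta$, let
$$\Gamma_0(\tau)=\{(1-\tau/\delta)z+(\tau/\delta)z':\ z\in K,\ z'\in\Sigma,\ \|z-z'\|\le\delta\}.$$
This is a $1$-Lipschitz path in $\mathcal K(H)$ from $K$ to $\Sigma$. Define
$$P'(u)=\begin{cases}\Gamma_0(\|u\|),&\|u\|\le\delta,\\ P(u-\pi_\delta u),&\|u\|\ge\delta.\end{cases}\tag{3.2}$$
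Both formulas are nonexpansive, and both give $\Sigma$ when $\|u\|=\delta$. If $\|u\|\le\delta\le\|\bar u\|$, then passing through $\Sigma$ gives
$$\tilde H(P'(u),P'(\bar u))\le(\delta-\|u\|)+(\|\bar u\|-\delta)\le\|u-\bar u\|.$$
So $P'$ is nonexpansive, and $P'(0)=K$.

For $\|u\|\ge\delta$ we have $\tilde H(P'(u),P(u))\le\|\pi_\delta u\|=\delta$. For $\|u\|\le\delta$ we have
$$\tilde H(P'(u),P(u))\le\tilde H(P'(u),\Sigma)+\tilde H(\Sigma,P(u))\le(\delta-\|u\|)+\|u\|=\delta.$$
By Lemma 2.4, the mapping $T'$ corresponding to $P'$ has the required properties. The left inequality in (3.1) is Lim's lemma.

For optimality, let $K=\{z\}$ with $z\ne0$. If $T(x)=\{-\theta x\}$, then $z\in T'(z)$ forces $\Delta(T,T')\ge(1+\theta)\|z\|$. If $T(x)=\{\theta x\}$, then $T'(x)=\{\theta x+(1-\theta)z\}$ attains the lower bound. □

**Corollary 3.1.** *Give $\mathcal C_\theta$ the topology of uniform convergence. Then $\operatorname{Fix}:\mathcal C_\theta\to\mathcal K(H)$ is a continuous open surjection, so the preimage of every residual set is residual. Moreover, for every $\delta>0$, each $T\in\mathcal C_\theta$ is within $(1+\theta)\delta$ of a member of $\mathcal C_\theta$ with finitely many fixed points.*

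*Proof.* Continuity is Lim's lemma, and the other two properties of $\operatorname{Fix}$ follow from Theorem 3.1. Under a continuous open map, preimages of dense open sets are dense and open. For the last assertion, take for $K$ a finite $\delta$-net of $\operatorname{Fix}T$. □

**Theorem 3.2.** *Let $T:H\times\Omega\to\mathcal K(H)$ be Lipschitz in $\lambda$, with $T_\lambda\in\mathcal C_\theta$ for all $\lambda$. Let $K:\Omega\to\mathcal K(H)$ be Lipschitz. Then there is $T':H\times\Omega\to\mathcal K(H)$, Lipschitz in $\lambda$, such that for every $\lambda\in\Omega$,*
$$T'_\lambda\in\mathcal C_\theta,\qquad\operatorname{Fix}T'_\lambda=K(\lambda),\qquad\Delta(T_\lambda,T'_\lambda)\le3(1+\theta)\,\tilde H(K(\lambda),\operatorname{Fix}T_\lambda).$$

*Proof.* Let $P_\lambda$ correspond to $T_\lambda$. Put $\Sigma(\lambda)=P_\lambda(0)$ and $\delta(\lambda)=\tilde H(K(\lambda),\Sigma(\lambda))$. By Lemma 2.4(ii), all three are Lipschitz in $\lambda$. For $\delta\ge\delta(\lambda)$, define
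$$P_{\lambda,\delta}(u)=\begin{cases}\Gamma(K(\lambda),\Sigma(\lambda),\delta;\|u\|),&\|u\|\le3\delta,\\ P_\lambda(u-\pi_{3\delta}u),&\|u\|\ge3\delta.\end{cases}$$
Exactly as for (3.2), this mapping is nonexpansive, equals $K(\lambda)$ at $0$, and is within $3\delta$ of $P_\lambda$. It is $3$-Lipschitz in $\delta$, because each formula is and they agree when $3\delta=\|u\|$.

Put $P'_\lambda=P_{\lambda,\delta(\lambda)}$. If $\delta(\lambda)\le\delta(\bar\lambda)$, comparison through $P_{\lambda,\delta(\bar\lambda)}$ gives
$$\Delta(P'_\lambda,P'_{\bar\lambda})\le3|\delta(\lambda)-\delta(\bar\lambda)|+5\max\{\tilde H(K(\lambda),K(\bar\lambda)),\ \Delta(P_\lambda,P_{\bar\lambda})\}.\tag{3.3}$$
So $P'$ is Lipschitz in $\lambda$. Let $T'_\lambda$ correspond to $P'_\lambda$, and apply Lemma 2.4. □

*Remark* 3.1. Theorem 3.1 applies to the mapping (2.4) under (H1), and Theorem 3.2 applies to it under (H1) and (H2). Every $T'_\lambda$ so obtained is again the mapping (2.4) of an SPMQVI satisfying (H1). To see this, take $A=F=G=I$, $N_1=a-c$, $N_2=f$, $\rho=1$, $0<\mu<1-\theta$ and $C(y,\lambda)=T'_\lambda(y/(1-\mu))$. Let all other data vanish, with sufficiently small Lipschitz constants. However, the individual data of this system need not be close to the original ones.

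To change only the set-valued data, we must treat inclusions $t\in T(h(t))$ in which the nonlinear mapping $h$ is kept fixed.

**Lemma 3.1.** *Let $X,Y$ be Banach spaces. Let $T:X\times\Omega\to\mathcal K(Y)$ be $\ell$-Lipschitz and $h:Y\times\Omega\to X$ be $L$-Lipschitz in the first argument, and let both be Lipschitz in $\lambda$. Suppose that $0<\ell<\ell'<1/L$, and put $\Sigma(\lambda)=\{t:t\in T_\lambda(h_\lambda(t))\}$.*

*There is a constant $k$, depending only on $\ell L$ and $\ell'/\ell$, with the following property. For every Lipschitz $K:\Omega\to\mathcal K(Y)$, there is $T':X\times\Omega\to\mathcal K(Y)$, which is $\ell'$-Lipschitz in the first argument and Lipschitz in $\lambda$, such that for every $\lambda$,*
$$\{t:t\in T'_\lambda(h_\lambda(t))\}=K(\lambda),\qquad\Delta(T_\lambda,T'_\lambda)\le k\,\tilde H(K(\lambda),\Sigma(\lambda)).$$

*Proof.* Rescale the norm of $X$ so that $\ell=1$. Then $h$ is $\theta$-Lipschitz with $\theta=L<1$, and $1<\ell'<1/\theta$. Put
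$$\varepsilon=\frac{(1-\theta)(\ell'-1)}{3(\ell'+1)},\qquad\tau_0=7e^{1/\varepsilon},\qquad\text{so that}\qquad 3\varepsilon<1-\theta,\qquad\frac{1-\theta+3\varepsilon}{1-\theta-3\varepsilon}=\ell'.$$
Let $\chi(\tau)=0$ for $\tau\le7$, and $\chi(\tau)=\min\{1,\varepsilon\log(\tau/7)\}$ for $\tau\ge7$. Until Step 4 we fix $\lambda$ and suppress it.

*Step 1: the construction.* For $u\in X$, let $P(u)=\{t:t\in T(h(t)+u)\}$. By Lemma 2.2, $P$ has values in $\mathcal K(Y)$, is $(1-\theta)^{-1}$-Lipschitz in $u$, and is Lipschitz in $\lambda$. Also, $P(0)=\Sigma$, and $t\in T(x)$ if and only if $t\in P(x-h(t))$.

Let $\delta=\tilde H(K,\Sigma)$. If $\delta=0$, put $P'=P$, so that $T'=T$ below. Otherwise put
$$P'(u)=\begin{cases}\Gamma(K,\Sigma,\delta;\|u\|/2),&\|u\|\le7\delta,\\ P\big(\chi(\|u\|/\delta)\,u\big),&\|u\|\ge6\delta.\end{cases}\tag{3.4}$$
Both formulas give $\Sigma$ on the overlap. Define
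$$T'(x)=\{t:t\in P'(x-h(t))\}.$$
Then $t\in T'(h(t))$ if and only if $t\in P'(0)=K$. The graph of $T'$ is nonempty, and it is closed because $P'$ is continuous.

We have $P'(u)=P(u)$ for $\|u\|\ge\tau_0\delta$. For $7\delta\le\|u\|\le\tau_0\delta$, the distance between these sets is at most $\tau_0\delta/(1-\theta)$. For $\|u\|\le7\delta$, comparison with $\Sigma$ bounds it by $3\delta+7\delta/(1-\theta)$. Hence
$$\Delta(P,P')\le\tau_0\delta/(1-\theta).\tag{3.5}$$

*Step 2: a local estimate.* Assume that $\delta>0$. Write $u=x-h(t)$ and $\chi=\chi(\|u\|/\delta)$, and put
$$U_x(t)=\Gamma(K,\Sigma,\delta;\|u\|/2),\qquad W(x,t)=\chi x+(1-\chi)h(t).$$
For $\|u\|<7\delta$, the relation $t\in T'(x)$ means $t\in U_x(t)$. For $\|u\|>6\delta$, it means $t\in T(W(x,t))$. The set $U_x(t)$ is $\frac12$-Lipschitz in each of $x$ and $t$.

Fix $(x_0,t_0)$, with associated values $u_0$ and $\chi_0$. In a neighbourhood of this point,
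$$\|W(x,t)-W(\bar x,\bar t)\|\le(\chi_0+3\varepsilon)\|x-\bar x\|+\theta(1-\chi_0+3\varepsilon)\|t-\bar t\|.\tag{3.6}$$
This is clear if $u_0=0$, since $\chi$ then vanishes nearby. Otherwise, use the identity
$$W(x,t)-W(\bar x,\bar t)=\chi(x-\bar x)+(1-\chi)(h(t)-h(\bar t))+(\chi-\bar\chi)\bar u .$$
In a small neighbourhood we have $|\chi-\chi_0|\le\varepsilon$ and
$$|\chi-\bar\chi|\,\|\bar u\|\le\varepsilon\big|\log\|u\|-\log\|\bar u\|\big|\,\|\bar u\|\le2\varepsilon\big(\|x-\bar x\|+\theta\|t-\bar t\|\big),$$
which proves (3.6).

In particular, $t\mapsto T(W(x,t))$ is locally, and hence globally, Lipschitz with constant $\theta(1+3\varepsilon)<1$. So the closed set $T'(x)$ lies in the union of the fixed point sets of two contractions. By Lemma 2.2 it is compact.

Now let $t_0\in T'(x_0)$. We claim that
$$\text{every }x\text{ near }x_0\text{ admits }t\in T'(x)\text{ with }\|t-t_0\|\le\ell'\|x-x_0\|.\tag{3.7}$$
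If $\|u_0\|<7\delta$, Lemma 2.2(i) gives a fixed point $t$ of $U_x$ with $\|t-t_0\|\le\|x-x_0\|$.

If $\|u_0\|>6\delta$, put $\omega=1-\theta(1-\chi_0)$, and note that $\omega\ge\max\{\chi_0,1-\theta\}$. By (3.6) and Lemma 2.2(i), there is $t\in T(W(x,t))$ with
$$\|t-t_0\|\le\frac{\chi_0+3\varepsilon}{1-\theta(1-\chi_0+3\varepsilon)}\|x-x_0\|\le\frac{\omega+3\varepsilon}{\omega-3\varepsilon}\|x-x_0\|\le\ell'\|x-x_0\|.$$
In either case the strict inequality for $\|u_0\|$ persists for $\|x-h(t)\|$ when $x$ is near $x_0$. So $t\in T'(x)$, and (3.7) holds.

*Step 3: the global estimates.* Let $t_0\in T'(x_0)$ and $x_1\in X$. Give the graph of $T'$ the complete metric $\max\{\|x-\bar x\|,\|t-\bar t\|/\ell'\}$. Apply Ekeland's principle to $\varphi(x,t)=\|x-x_1\|$, with $\alpha=1$ and starting point $(x_0,t_0)$.

The resulting point $(x,t)$ has $x=x_1$. Otherwise (3.7), applied to a short step from $x$ towards $x_1$, would contradict the strict inequality in that principle. The other inequality gives $\|t-t_0\|\le\ell'\|x_1-x_0\|$. Thus $T'$ has nonempty values and is $\ell'$-Lipschitz.

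Let $t\in T(x)$ and $u=x-h(t)$. Choose $t'\in P'(u)$ with $\|t'-t\|\le\Delta(P,P')$. Then $t'\in T'(h(t')+u)$, so
$$\operatorname{dist}(t,T'(x))\le\|t'-t\|+\ell'\|h(t')-h(t)\|\le2\Delta(P,P').\tag{3.8}$$
The same argument applies with $T$ and $T'$ interchanged. By (3.5), we may take $k=2\tau_0/(1-\theta)$.

*Step 4: dependence on $\lambda$.* The function $\delta(\lambda)$ is Lipschitz. Formula (3.4) and the bound (3.5) remain valid for every positive $\delta\ge\delta(\lambda)$.

As a function of $\delta$, the first formula in (3.4) is $3$-Lipschitz. The second is $\varepsilon\tau_0/(1-\theta)$-Lipschitz, because $\delta\mapsto\chi(\|u\|/\delta)u$ is continuous and piecewise smooth, with derivative of norm at most $\varepsilon\tau_0$. When $\delta(\lambda)=0$, (3.5) extends this Lipschitz dependence to $\delta=0$. The comparison used for (3.3) now shows that $P'$ is Lipschitz in $\lambda$.

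Finally, let $t\in T'_\lambda(x)$ and $u=x-h_\lambda(t)$, and let $\bar t$ be a point of $P'_{\bar\lambda}(u)$ nearest to $t$. As in (3.8),
$$\operatorname{dist}(t,T'_{\bar\lambda}(x))\le\|\bar t-t\|+\ell'\|h_{\bar\lambda}(\bar t)-h_\lambda(t)\|.$$
The right side is at most a constant times $\|\lambda-\bar\lambda\|$. □

We apply this lemma to the selections that occur at the solutions of (2.1). As the proof shows, they determine $(x,y)$ through a Lipschitz mapping that the perturbation leaves unchanged.

**Theorem 3.3.** *Assume (H1) and (H2).*

(a) *Let $Z$ be one of $C,D,E,Q,S$, and suppose that the other four are single-valued. Let $\Sigma(\lambda)\subset H$ be the set of selections of $Z$ occurring in solutions of (2.1). Let $\ell'>\ell_Z$ be such that (2.2) remains true with $\ell'$ in place of $\ell_Z$.*

*Then there is $k$, depending only on $\ell'$ and the constants in (H1), with the following property. For every Lipschitz $K:\Omega\to\mathcal K(H)$, one can replace $Z$ by a mapping $Z'$ so that the new system satisfies (H1), with $\ell'$ in place of $\ell_Z$, and (H2), its set of selections of $Z'$ is exactly $K(\lambda)$, and*
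$$\Delta(Z_\lambda,Z'_\lambda)\le k\,\tilde H(K(\lambda),\Sigma(\lambda))\qquad\text{for all }\lambda\in\Omega.$$

(b) *Let all five data be allowed to be set-valued. Give $H^2$ the maximum norm and $H^5$ the norm $\max\{\|c\|/\ell_C,\dots,\|s\|/\ell_S\}$. Put*
$$\mathcal Z_\lambda(x,y)=C_\lambda(y)\times D_\lambda(y)\times E_\lambda(y)\times Q_\lambda(x)\times S_\lambda(x),$$
*which is $1$-Lipschitz, and let $\Sigma(\lambda)\subset H^5$ be the set of tuples $(c,d,e,q,s)$ occurring in solutions.*

*For every $\ell'>1$ there is $k$, depending only on $\ell'$ and the constants in (H1), with the following property. For every Lipschitz $K:\Omega\to\mathcal K(H^5)$, there is $\mathcal Z':H^2\times\Omega\to\mathcal K(H^5)$, which is $\ell'$-Lipschitz in $(x,y)$ and Lipschitz in $\lambda$, such that*
$$\Delta(\mathcal Z_\lambda,\mathcal Z'_\lambda)\le k\,\tilde H(K(\lambda),\Sigma(\lambda))$$
*and the system (2.1) with the joint constraint $(c,d,e,q,s)\in\mathcal Z'_\lambda(x,y)$ has exactly $K(\lambda)$ as its set of tuples. The values of $\mathcal Z'$ need not be products.*

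*Proof.* (a) Fix the selection of $Z$ at a value $t\in H$, and substitute the other four data into $x=\Phi_1$, $y=\Phi_2$. By (2.2) and (2.3), the right sides form a contraction of $H^2$ in the maximum norm. So there is a unique solution $(x(t,\lambda),y(t,\lambda))$, and it is Lipschitz in $\lambda$.

Let $\Theta_Z=\Theta$ if $Z$ is $C$, $D$ or $E$, and $\Theta_Z=\Theta_2$ otherwise. For two values $t,\bar t$, put $r=\max\{\|x-\bar x\|,\|y-\bar y\|\}$, and suppose that $r>0$. The equation that does not contain $t$ bounds the increment of its left side by $\max\{\Theta,\Theta_2\}r<r$. So the maximum is attained in the other equation, and
$$r\le(\Theta_Z-b_Z\ell_Z)r+b_Z\|t-\bar t\|.$$
Thus $x(\cdot,\lambda)$ and $y(\cdot,\lambda)$ are $L$-Lipschitz, where $L=b_Z/(1-\Theta_Z+b_Z\ell_Z)$. The assumption on $\ell'$ is precisely $\ell'L<1$.

Let $h$ be whichever of $x(t,\lambda)$ and $y(t,\lambda)$ is the argument of $Z$. Then $\Sigma(\lambda)=\{t:t\in Z_\lambda(h_\lambda(t))\}$, and the same description holds for any replacement of $Z$. Apply Lemma 3.1.

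(b) For $t\in H^5$, let $h(t,\lambda)$ be the unique solution $(x,y)$ of $x=\Phi_1(x,t,\lambda)$, $y=\Phi_2(x,t,\lambda)$. By Lemma 2.1, $h$ is Lipschitz in $\lambda$, and it is $L$-Lipschitz in $t$ with
$$L=\max\Big\{\frac{\Theta-\kappa_1}{1-\kappa_1},\ \frac{\Theta_2-\kappa_2}{1-\kappa_2}\Big\}<1.$$
We may decrease $\ell'$ so that $1<\ell'<1/L$. Apply Lemma 3.1 to $\mathcal Z$ and $h$. □

The next example shows that Theorem 3.1 does not carry over to Lemma 3.1. If $\ell'=\ell$ is required, no absolute constant works, even for a variational inequality on a segment in the plane.

*Example* 3.1. Let $H=\mathbb C=\mathbb R^2$, $0<\kappa\le\frac12$, $\theta_0=\sqrt{1-\kappa^2}$ and $\theta_0<\theta<1$. Let $h$ be the projection onto the segment with endpoints $p_\pm=\pm\theta_0-i\kappa$. Put
$$T(x)=\{-i\kappa\pm\theta x\}\quad(\operatorname{Im}x\ge0),\qquad T(x)=\{-i\kappa\pm\theta|x|\}\quad(\operatorname{Im}x\le0).$$
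Then $T\in\mathcal C_\theta$. On the segment, $\theta|x|>|\operatorname{Re}x|$. Hence the solutions of $t\in T(h(t))$ are exactly $t_\pm=\pm\theta-i\kappa$.

Put $\omega=\theta-\theta_0$, so that $\omega<\kappa^2$, and let $\delta=5\kappa\omega$ and $K=\{t_++\delta,\ t_--\delta\}$. Suppose that $T'\in\mathcal C_\theta$ satisfies $\{t:t\in T'(h(t))\}=K$ and $\Delta(T,T')\le\omega$.

Move $x$ along the polygon from $p_+$ through $2i\omega$ to $p_-$. On it,
$$\theta|x|\ge\frac{2\theta\theta_0\omega}{|p_+-2i\omega|}\ge\frac{3\omega}{2(1+2\omega)}>\omega.$$
So the closed discs of radius $\omega$ about the two points of $T(x)$ remain disjoint, and they cover $T'(x)$. The continuous branch of $T$ that starts at $t_+$ ends at $t_-$.

Starting from $t_++\delta\in T'(p_+)$, choose nearest points of $T'(x)$ along a fine subdivision of the polygon. These points stay in the disc about that branch, and they end at some $t\in T'(p_-)$ with $|t-t_-|\le\omega$. Then $h(t)=p_-$, so $t\in K$, and hence $t=t_--\delta$. Comparing lengths gives
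$$2\theta+2\delta\le2\theta|p_+-2i\omega|\le2\theta(1+2\kappa\omega+2\omega^2).$$
Thus $\delta\le4\kappa\omega$, a contradiction. Therefore every $T'\in\mathcal C_\theta$ realizing $K$ has $\Delta(T,T')>\delta/(5\kappa)$, and $\kappa$ can be arbitrarily small.

We finally show that coupling the data, as in Theorem 3.3(b), cannot be avoided in general. As long as the system keeps the form (2.1), most compact sets are not solution sets for any data satisfying (H1).

**Theorem 3.4.** *Assume (H1), put $\theta=\max\{\Theta,\Theta_2\}$, and give $H\times H$ its Hilbert norm.*

(i) *For any $(x_1,y_1),(x_2,y_2)\in\mathrm{Sol}(\lambda)$, there is $z\in\mathrm{Sol}(\lambda)$ such that*
$$\|z-(x_1,y_2)\|\le\theta\|z-(x_2,y_1)\|.\tag{3.9}$$

(ii) *If two solutions satisfy $\theta\|x_1-x_2\|<\|y_1-y_2\|<\theta^{-1}\|x_1-x_2\|$, then there are at least four solutions.*

(iii) *The family of all sets $\mathrm{Sol}(\lambda)$, taken over all data and constants satisfying (H1), is meagre in $\mathcal K(H\times H)$. In particular, every solution set is a Hausdorff limit of compact sets that are not solution sets of any such system.*

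*Proof.* (i) The mapping $(x,y)\mapsto V(y)\times R(x)$ is a compact-valued $\theta$-contraction of $H\times H$ whose fixed point set is $\mathrm{Sol}(\lambda)$. Its value at $(x_2,y_1)$ contains $(x_1,y_2)$. Apply Lemma 2.4(iii) in $H\times H$.

(ii) The two strict inequalities say that neither $z=(x_1,y_1)$ nor $z=(x_2,y_2)$ satisfies (3.9). So (i) gives a third solution $z$, which is strictly closer to $(x_1,y_2)$ than to $(x_2,y_1)$. Interchanging the indices gives a solution, again different from the first two, which is strictly closer to $(x_2,y_1)$.

(iii) For $0<\theta<1$, let $\mathcal E_\theta$ be the family of all $K\in\mathcal K(H\times H)$ having property (i). It is closed. Indeed, if $K_n\to K$ and $z_n\in K_n$, then a subsequence of $(z_n)$ converges to a point of $K$, so (3.9) passes to the limit.

It also has empty interior. Finite sets are dense in $\mathcal K(H\times H)$. Given a finite set, choose a point $(x_1,y_1)$ in it and adjoin $(x_2,y_2)=(x_1+v,y_1+v)$, where $v\ne0$ is small. Any $z$ satisfying (3.9) lies within $\sqrt2\,\theta\|v\|/(1-\theta)$ of $(x_1,y_2)$. For small $v$, this excludes all points of the enlarged set except $(x_1,y_1)$ and $(x_2,y_2)$, and these two are excluded as in (ii). So the enlarged set is not in $\mathcal E_\theta$.

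Every solution set belongs to the meagre family $\bigcup_{n\ge2}\mathcal E_{1-1/n}$. Since $\mathcal K(H\times H)$ is complete, the complement of this family is dense. □

## 4. Conclusion

For compact-valued contractions on a Hilbert space, the backward error of an approximate fixed point set lies between $1-\theta$ and $1+\theta$ times its Hausdorff error, and both bounds are sharp. For the SPMQVI (2.1) under (H1) and (H2), the selections at the solutions can be prescribed by a proportionally small perturbation with a slightly larger Lipschitz constant, provided that only one datum is set-valued or that the data may be coupled. The solution pairs cannot be prescribed, because the form of the system forces the exchange inequality (3.9).

Two questions are not settled here. The first is whether Lemma 3.1 holds with $\ell'=\ell$ and a constant depending on $\ell L$. By Example 3.1, such a constant would have to be unbounded as $\ell L\to1$. The second is whether the set of first components can be prescribed by perturbing several set-valued data separately.
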